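\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\D}{\mathbf{\Delta}}
\newcommand{\Ds}{\mathbf{\Delta}^{\star}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Analysis of Stochastic Cubic Regularization}
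\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{tsjrj} that stochastic cubic regularization, run with an inexact subsolver, finds an approximate local minimum with high probability. The original proof relies on the global convergence theory of gradient descent for nonconvex cubic models. We replace that theory by one observation: the residual polynomial of gradient descent changes sign at most once. Beyond calculus and linear algebra, the only result we quote is the matrix Bernstein inequality. The same polynomial also verifies the gradient descent subsolver, which gives a self-contained proof of the $\tO(\epsilon^{-3.5})$ rate.
\end{abstract}

\section{Introduction}

Our subject is the stochastic optimization problem
\begin{equation}
\min_{\x\in\mathbb{R}^d} f(\x)=\mathbb{E}_{\xi\sim\mathcal{D}}[f(\x;\xi)],
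\end{equation}
where $f$ is smooth, possibly nonconvex, and observed through sampled gradients and Hessian-vector products. \citet{tsjrj} showed that a minibatch version of the cubic-regularized Newton method \citep{np} reaches an $\epsilon$-approximate local minimum after $\tO(\epsilon^{-3.5})$ such observations. Their main theorem allows any subsolver that meets a weak accuracy condition. Once the subsolver reports little progress, the algorithm runs gradient descent on the current cubic model and returns the result.

This last run is the difficult part of the theorem. The model is nonconvex, and the output is useful only if gradient descent stays close to the point where the model was built. The original proof takes this fact from \citet{cd}. They first prove that the norms of the iterates are nondecreasing, then prove convergence to the global minimizer, and then treat the degenerate ``hard case'' by passing to a subspace. It is natural to ask:
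\textbf{Can the guarantee be proved without a global convergence theory for the cubic model?}

We show that it can, by making three simplifications.
\begin{enumerate}
\item A direct induction keeps gradient descent inside the ball whose radius is the norm of the model's minimizer. It needs no monotonicity of the norms, no limit, and no separate hard case.
\item We check stationarity only at the point that is returned. The original argument first proves that the exact cubic step is long unless it ends at a second-order stationary point, and then transfers stationarity to the computed step. We need neither part.
\item One inequality, \eqref{eq:key} below, governs both the stopping test and the descent of $f$. A single small constant replaces five interdependent ones, and the tolerance need not be rescaled.
\end{enumerate}
As a by-product, the bound on the length of the last run improves from $\mathcal{O}(\ell^2/(\rho\epsilon))$ to $\lceil 20\ell/\sqrt{\rho\epsilon}\,\rceil$ steps.

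\subsection{Related Work}

We group earlier analyses by how they treat the cubic model.

\subsubsection{Exact Minimization}
\citet{np} proved the $\mathcal{O}(\epsilon^{-1.5})$ iteration bound for exact cubic steps. Lemma~\ref{lem:np} is theirs, and we include its short proof. \citet{cjd} give a unified analysis with sampled derivatives. It assumes exact minimization of the model and bounds the expected stationarity of a randomly chosen iterate, so it does not yield the theorem considered here.

\subsubsection{Gradient Descent on the Model}
The work closest to our argument is that of \citet{cd,cdreview}. The bound in Lemma~\ref{lem:gd}(a) is part of Corollary~2.5 of \citet{cd}, and Lemma~\ref{lem:rate} is a form of the sublinear rate in their Theorem~3.1. We borrow three ideas from them: writing the model gradient in terms of the minimizer, splitting the spectrum at a change of sign, and using the exponential growth of one eigencoordinate. They use a sign change to prove that the norms are monotone. Our contribution is to locate one in the \emph{residual}, whose positive part obeys a closed and monotone recursion. This gives the norm bound directly.

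\subsubsection{Later Hessian-Free Methods}
Variance reduction improves the rate to $\tO(\epsilon^{-3})$ \citep{zg,acdfss}, and \citet{acdfss} show that this exponent is optimal. The pairing of a subsolver with a final solver remains in use. \citet{zg} take both routines from \citet{cd}, and \citet{ylcl} adopt the same design for bilevel problems. We know of no earlier proof of Theorem~\ref{thm:main} that avoids the trajectory analysis of Carmon and Duchi. Table~\ref{tab} lists what changes.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{Original proof} & \textbf{This paper}\\
\hline
Final solver stays near the origin & monotone norms, convergence, hard case & one induction\\
\hline
Output is second-order stationary & via the exact cubic step & Taylor's theorem at the output\\
\hline
Length of the final run & $\mathcal{O}(\ell^2/(\rho\epsilon))$ & $\lceil 20\ell/\sqrt{\rho\epsilon}\,\rceil$\\
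\hline
Subsolver rate (Corollary~\ref{cor} only) & growth and subspace contraction phases & one telescoping sum\\
\hline
\end{tabular}
\caption{The two proofs compared. The middle column includes the arguments of \citet{cd} that the original proof cites.}
\label{tab}
\end{table}

\section{Preliminaries}

We work in the setting of \citet{tsjrj}. Samples are independent, and sampled gradients and Hessians are unbiased.

\textbf{Notation}: The symbol $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $z^+=\max\{z,0\}$. The notation $\tO(\cdot)$ suppresses absolute constants and logarithms.

\subsection{Assumptions}

\begin{assumption}\label{as:smooth}
The function $f$ is bounded below by $f^*$, its gradient is $\ell$-Lipschitz, and its Hessian is $\rho$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:noise}
For every $\x$ and for $j=1,2$, the error $\norm{\nabla^j f(\x;\xi)-\nabla^j f(\x)}$ is at most $M_j$ almost surely and has second moment at most $\sigma_j^2$.
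\end{assumption}

\subsection{Cubic Regularization}

\begin{definition}
A point $\x$ is an \emph{$\epsilon$-second-order stationary point}, or \emph{$\epsilon$-approximate local minimum}, if $\norm{\nabla f(\x)}\le\epsilon$ and $\nabla^2 f(\x)\succeq-\sqrt{\rho\epsilon}\,\I$.
\end{definition}

A gradient estimate $\g$ and a symmetric Hessian estimate $\B$ define the \emph{cubic model}
\begin{equation}\label{eq:model}
m(\D)=\g^\top\D+\tfrac12\D^\top\B\D+\tfrac{\rho}{6}\norm{\D}^3 .
\end{equation}
The model is coercive, so it has a global minimizer. We fix one and call it $\Ds$. Evaluating $m$ or $\nabla m$ takes one product with $\B$.

\section{Main Results}

Algorithm~\ref{alg:main} is the method of \citet{tsjrj}, and Algorithm~\ref{alg:final} is its final solver.

\begin{algorithm}[h]
\caption{Stochastic Cubic Regularization}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T_{\mathrm{out}}$}
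\STATE $\g\leftarrow$ the average of $n_1$ fresh stochastic gradients at $\x_t$
\STATE $\B\leftarrow$ the average of $n_2$ fresh stochastic Hessians at $\x_t$, accessed only through products
\STATE $\D\leftarrow\text{Cubic-Subsolver}(\g,\B,\epsilon)$, \quad $\x_{t+1}\leftarrow\x_t+\D$
\IF{$m(\D)\ge-\kappa\sqrt{\epsilon^3/\rho}$}
\STATE \textbf{return} $\x_t+\text{Cubic-Finalsolver}(\g,\B,\epsilon)$
\ENDIF
\ENDFOR
\STATE \textbf{return} $\x_{T_{\mathrm{out}}+1}$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Cubic-Finalsolver}\label{alg:final}
\begin{algorithmic}[1]
\STATE $\D\leftarrow0$, \quad $\eta\leftarrow1/(20\ell)$
\WHILE{$\norm{\nabla m(\D)}>\epsilon/2$}
\STATE $\D\leftarrow\D-\eta\nabla m(\D)$
\ENDWHILE
\STATE \textbf{return} $\D$
\end{algorithmic}
\end{algorithm}

The subsolver is a black box subject to the following requirement. Here $K>0$ is the absolute constant that the original statement writes as $\Omega(\cdot)$.

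\begin{condition}\label{cond}
Within $\T(\epsilon)\ge1$ gradient iterations, Cubic-Subsolver returns a $\D$ for which at least one of the following holds.
\begin{description}
\item[Case 1.] $\max\{m(\D),\,f(\x_t+\D)-f(\x_t)\}\le-K\sqrt{\epsilon^3/\rho}$.
\item[Case 2.] $\norm{\D}\le\norm{\Ds}+c\sqrt{\epsilon/\rho}$. Moreover, if $\norm{\Ds}\ge\frac12\sqrt{\epsilon/\rho}$, then $m(\D)\le m(\Ds)+\frac{c}{12}\rho\norm{\Ds}^3$.
\end{description}
\end{condition}

The threshold in Algorithm~\ref{alg:main} is $\kappa=1/100$. If $K\le1/100$, we lower it to any fixed $\kappa\in(0,K)$, so that a Case~1 step never triggers the test. The original proof makes the same adjustment.

\begin{theorem}[\citealp{tsjrj}]\label{thm:main}
Let $\epsilon>0$, $\delta\in(0,1)$ and $\Delta_f\ge\max\{f(\x_0)-f^*,\sqrt{\epsilon^3/\rho}\}$, and put
\[
c=\frac{\kappa}{24},\qquad F=\frac{\sqrt{\rho}\,\Delta_f}{\epsilon^{1.5}},\qquad \Lambda=\log\frac{dF}{c\delta}.
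\]
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:noise} and Condition~\ref{cond} hold, that $T_{\mathrm{out}}\ge2F/\kappa$, and that
\[
n_1\ge\max\Big(\frac{M_1}{c\epsilon},\frac{\sigma_1^2}{c^2\epsilon^2}\Big)\Lambda,
\qquad
n_2\ge\max\Big(\frac{M_2}{c\sqrt{\rho\epsilon}},\frac{\sigma_2^2}{c^2\rho\epsilon}\Big)\Lambda .
\]
Then, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns an $\epsilon$-second-order stationary point using at most
\begin{equation}\label{eq:count}
\frac{3F}{\kappa}\Big(n_1+n_2\big(\T(\epsilon)+1\big)\Big)+n_2\Big\lceil\frac{20\ell}{\sqrt{\rho\epsilon}}\Big\rceil
\end{equation}
stochastic gradients and Hessian-vector products.
\end{theorem}

The first term of \eqref{eq:count} absorbs the second as soon as $\epsilon\le\rho\Delta_f\T(\epsilon)/\ell$. For batch sizes of the stated order, the count then takes its original form
\begin{equation}\label{eq:original}
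\tO\left(\frac{\sqrt{\rho}\,\Delta_f}{\epsilon^{1.5}}\left(\max\Big(\frac{M_1}{\epsilon},\frac{\sigma_1^2}{\epsilon^2}\Big)+\max\Big(\frac{M_2}{\sqrt{\rho\epsilon}},\frac{\sigma_2^2}{\rho\epsilon}\Big)\T(\epsilon)\right)\right).
\end{equation}

\begin{remark}
Our statement spells out two conventions that are implicit in the original. First, the upper bound $\Delta_f$ is chosen so that $F\ge1$, since \eqref{eq:original} must pay for at least one iteration. Second, we display the cost of the final solver, which the original proof bounds by $\mathcal{O}(n_2\ell^2/(\rho\epsilon))$ and then discards as being of lower order.

That cost cannot be discarded for all values of the parameters. Take $f(x)=x^2$, exact oracles, $x_0=0.4$, $\epsilon=\rho=\Delta_f=1$, and any $\ell\ge2$. Then $\norm{\Ds}<1/2$, so the subsolver may return $0$. The final solver must travel a distance of $0.1$ in steps of length at most $0.04/\ell$, whereas \eqref{eq:original} does not involve $\ell$.
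\end{remark}

\subsection{Gradient Descent as a Cubic-Subsolver}

The $\tO(\epsilon^{-3.5})$ rate comes from using Algorithm~\ref{alg:sub}, which is due to \citet{cd}, as the subsolver.\footnote{The update and the order of $\sigma$ are those analyzed in the appendix of \citet{tsjrj}. The listing in their arXiv version has an extra factor of $\eta$ and a different $\sigma$. For $d=1$ we draw $\zeta$ uniformly from $[-1,1]$, because $\zeta=\pm1$ could cancel $\g$ exactly.} In this subsection $\kappa=1/100$.

\begin{algorithm}[h]
\caption{Cubic-Subsolver via Gradient Descent}\label{alg:sub}
\begin{algorithmic}[1]
\IF{$\norm{\g}\ge\ell^2/\rho$}
\STATE $\beta\leftarrow\g^\top\B\g/(\rho\norm{\g}^2)$, \quad $R\leftarrow-\beta+\sqrt{\beta^2+2\norm{\g}/\rho}$
\STATE \textbf{return} $-R\,\g/\norm{\g}$
\ENDIF
\STATE $\D\leftarrow0$, \quad $\eta\leftarrow1/(20\ell)$, \quad $\sigma\leftarrow c^2\epsilon\sqrt{\rho\epsilon}/(4\ell)$, \quad $\zeta\sim\mathrm{Unif}(\mathbb{S}^{d-1})$
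\FOR{$k=1,\dots,\T(\epsilon)$}
\STATE $\D\leftarrow\D-\eta(\nabla m(\D)+\sigma\zeta)$
\ENDFOR
\STATE \textbf{return} $\D$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sub}
Let Assumption~\ref{as:smooth} hold, let $\epsilon\le\ell^2/\rho$, and let $\delta'\in(0,1)$. Suppose that $\norm{\g-\nabla f(\x_t)}\le\epsilon/300$ and $\norm{\B-\nabla^2f(\x_t)}\le\sqrt{\rho\epsilon}/300$. Then Algorithm~\ref{alg:sub} meets Condition~\ref{cond} with probability at least $1-\delta'$, with $K=1/20$ and a suitable $\T(\epsilon)=\tO(\ell/\sqrt{\rho\epsilon})$.
\end{lemma}

\begin{corollary}\label{cor}
In Theorem~\ref{thm:main}, use Algorithm~\ref{alg:sub} and batch sizes of the stated order. If $\epsilon\le\min\{\ell^2/\rho,\ \sigma_1^2/(cM_1),\ \sigma_2^4/(c^2M_2^2\rho)\}$, then with probability at least $1-\delta$ the output is an $\epsilon$-second-order stationary point and the number of evaluations is
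\[
\tO\left(\frac{\sqrt{\rho}\,\Delta_f}{\epsilon^{1.5}}\left(\frac{\sigma_1^2}{\epsilon^2}+\frac{\sigma_2^2}{\rho\epsilon}\cdot\frac{\ell}{\sqrt{\rho\epsilon}}\right)\right).
\]
\end{corollary}

\section{Proof Sketch}

Choose units in which $\epsilon=\rho=1$, and write $r=\norm{\Ds}$. When the minibatch estimates are accurate, each outcome of the stopping test is good for us.

\textbf{Claim 1.} If the algorithm stops, its output is second-order stationary.

\textbf{Claim 2.} If the algorithm continues, $f$ decreases by at least $\kappa/2$.

Since $f$ can decrease by at most $F$, the theorem follows. Both claims start from the fact that, when $r\ge1/2$, a Case~2 step has $m(\D)<-\kappa\max\{1,\norm{\D}\}^3$. A decrease of this size pays for the sampling error, which leads to Claim~2. It also shows that the algorithm stops only when $r<1/2$. Claim~1 then follows from Taylor's theorem, provided that the final solver stays in the ball of radius $r$.

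To see why it does, put $\A=\B+\frac r2\I$. The iterates of gradient descent have the form $\D_k=q_k(\A)\Ds$ for polynomials $q_k$. The eigencoordinates of $\D_k$ that fall short of those of $\Ds$ belong to small eigenvalues, and those that overshoot belong to large ones. If, for one step, we replace $\A$ by the scalar that separates the two groups, no coordinate becomes smaller in magnitude. For a scalar $\A$, the bound $\norm{\D_{k+1}}\le r$ is just the triangle inequality.

Appendix~\ref{app:main} is the complete proof of Theorem~\ref{thm:main}. Appendix~\ref{app:sub} is needed only for Lemma~\ref{lem:sub} and Corollary~\ref{cor}.

\section{Conclusion}

The guarantee for stochastic cubic regularization follows from concentration, the optimality conditions of the cubic model, and one scalar recursion. The recursion confines the final solver, bounds its running time, and yields the rate of the gradient descent subsolver.

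\appendix

\section{Proof of Main Results}\label{app:main}

\subsection{Set-Up and Notation}

Replace $f$ by $\y\mapsto\sqrt{\rho/\epsilon^3}\,f(\sqrt{\epsilon/\rho}\,\y)$. This divides gradients, $M_1$ and $\sigma_1$ by $\epsilon$, and it divides Hessians, $\ell$, $M_2$ and $\sigma_2$ by $\sqrt{\rho\epsilon}$. The algorithms and all statements are invariant under this change of units. We may therefore assume that
\[
\epsilon=\rho=1,\qquad \Delta_f=F\ge1 .
\]
Put $\gamma=\kappa/3=8c$ and $\delta'=4c\delta/F$. An iteration at $\x=\x_t$ is \emph{accurate} if
\[
\norm{\g-\nabla f(\x)}\le\gamma\quad\text{and}\quad\norm{\B-\nabla^2f(\x)}\le\gamma .
\]
Recall that $\nabla m(\D)=\g+\B\D+\frac12\norm{\D}\D$. In an accurate iteration, Taylor's theorem gives, for every $\D$ and with $s=\norm{\D}$,
\begin{align}
f(\x+\D)-f(\x)&\le m(\D)+\gamma s+\tfrac{\gamma}{2}s^2\le m(\D)+\tfrac{\kappa}{2}\max\{1,s\}^3,\label{eq:t0}\\
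\norm{\nabla f(\x+\D)}&\le\norm{\nabla m(\D)}+s^2+\gamma(1+s),\label{eq:t1}\\
\nabla^2f(\x+\D)&\succeq\B-(\gamma+s)\I.\label{eq:t2}
\end{align}
Finally, let $r=\norm{\Ds}$ and $\A=\B+\frac r2\I$.

\subsection{Auxiliary Lemmas}

The first two lemmas are standard.

\begin{lemma}\label{lem:conc}
Conditionally on the past, an iteration is accurate with probability at least $1-\delta'$.
\end{lemma}

\begin{proof}
We use the following case of the matrix Bernstein inequality \citep[Theorem~6.1.1]{tropp}. If $X_1,\dots,X_n$ are independent centered $d_1\times d_2$ matrices with $\norm{X_i}\le M$ and $\mathbb{E}\norm{X_i}^2\le\sigma^2$, then
\[
\mathbb{P}\Big(\Big\lVert\frac1n\sum_iX_i\Big\rVert\ge\gamma\Big)\le(d_1+d_2)\exp\Big(-\frac{n\gamma^2}{2\sigma^2+2M\gamma/3}\Big).
\]
For either minibatch we have $d_1+d_2\le2d$, $\sigma^2\le nc^2/\Lambda$ and $M\le nc/\Lambda$. Since $\gamma=8c$, the right side is at most $2de^{-\Lambda}=\delta'/2$.
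\end{proof}

\begin{lemma}\label{lem:np}
We have $\A\Ds=-\g$, $\A\succeq0$, and $m(\Ds)\le-r^3/12$.
\end{lemma}

\begin{proof}
The first statement says that $\nabla m(\Ds)=0$. It lets us complete the square:
\begin{equation}\label{eq:square}
m(\D)=\tfrac12(\D-\Ds)^\top\A(\D-\Ds)-\tfrac12(\Ds)^\top\A\Ds+\tfrac16\norm{\D}^3-\tfrac r4\norm{\D}^2 .
\end{equation}
On the sphere $\norm{\D}=r$ only the first term varies, so minimality of $\Ds$ makes it nonnegative there. If $r>0$, every $\bv$ not orthogonal to $\Ds$ is parallel to a chord of this sphere issuing from $\Ds$. Such $\bv$ are dense, so $\A\succeq0$. If $r=0$, then $\A=\nabla^2m(0)\succeq0$ by minimality. Setting $\D=\Ds$ in \eqref{eq:square} gives the last statement.
\end{proof}

The next lemma replaces the global convergence theory.

\begin{lemma}\label{lem:gd}
Let $\D_0=0$ and $\D_{k+1}=\D_k-\eta\nabla m(\D_k)$, where $\eta>0$ and $\eta(\norm{\B}+r)\le1$. Then, for all $k\ge1$,
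\[
\text{\upshape(a)}\quad\norm{\D_k}\le r,
\qquad\qquad
\text{\upshape(b)}\quad\norm{\nabla m(\D_k)}\le\frac{r}{2\eta k}+\frac{r^2}{2}.
\]
\end{lemma}

\begin{proof}
Put $b_k=(r-\norm{\D_k})/2$, so that $-\nabla m(\D_k)=\A(\Ds-\D_k)+b_k\D_k$. Hence $\D_k=q_k(\A)\Ds$, where the polynomials $q_k(a)$ and their residuals $p_k=1-q_k$ are defined by $q_0=0$ and
\begin{equation}\label{eq:rec}
q_{k+1}=q_k+\eta h_k,\qquad h_k=ap_k+b_kq_k .
\end{equation}
With $w_k(a)=1-\eta a+\eta b_k$, this reads
\begin{equation}\label{eq:rec2}
q_{k+1}=w_kq_k+\eta a,\qquad p_{k+1}=w_kp_k-\eta b_k .
\end{equation}
We regard these as functions on $J=[0,\norm{\B}+r/2]$. This interval contains the spectrum of $\A$, and $\eta(a+r/2)\le1$ on it. If $|u|\le v$ on $J$, then $\norm{u(\A)\Ds}\le\norm{v(\A)\Ds}$, as one sees in an eigenbasis.

(a) Suppose inductively that $b_0,\dots,b_k\ge0$. For $j\le k$ the function $w_j$ is nonnegative and decreasing, so \eqref{eq:rec2} gives $q_{j+1}\ge0$ and
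\[
p_{j+1}^+=\big(w_jp_j^+-\eta b_j\big)^+ .
\]
Since $p_0=1$, it follows that $p_k^+$ is nonincreasing. So there is an $\alpha\in J$ with $p_k\ge0$ to its left and $p_k\le0$ to its right. In other words, $ap_k(a)\le\alpha p_k(a)$ on $J$. Substituting this in \eqref{eq:rec} gives $0\le q_{k+1}\le w_k(\alpha)q_k+\eta\alpha$. Writing $s=\norm{\D_k}$, we conclude that
\[
\norm{\D_{k+1}}\le w_k(\alpha)s+\eta\alpha r=s+\eta\big(\alpha+\tfrac s2\big)(r-s)\le r .
\]

(b) We now know that $q_k\ge0$ and $0\le b_k\le r/2$ for all $k$. Since $\nabla m(\D_k)=-h_k(\A)\Ds$, it suffices by (a) to show that
\[
-\frac r2\,q_k\le h_k\le\frac1{2\eta k}+\frac r2\,q_k .
\]
For the upper bound, $p_{k+1}=p_k-\eta h_k\le(1-\eta a)p_k$, and so $ap_k\le ae^{-\eta ak}\le1/(2\eta k)$. For the lower bound, it is enough that $\phi_k=ap_k+\frac r2q_k=a-(a-\frac r2)q_k$ be nonnegative. This is clear if $a\le r/2$. If $a>r/2$, it follows by induction from $\phi_0=a$, because $h_k\le\phi_k$ gives
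\[
\phi_{k+1}=\phi_k-\eta\big(a-\tfrac r2\big)h_k\ge\big(1-\eta(a-\tfrac r2)\big)\phi_k .\qedhere
\]
\end{proof}

\subsection{Proof of Claim 1}

In both claims we consider an accurate iteration whose subsolver output $\D$ meets Condition~\ref{cond}. In Case~2 with $r\ge1/2$ we have $\max\{1,\norm{\D}\}\le2r$, so Lemma~\ref{lem:np} gives
\begin{equation}\label{eq:key}
m(\D)\le-\frac{1-c}{96}(2r)^3<-\kappa\max\{1,\norm{\D}\}^3 .
\end{equation}

\begin{claim}\label{cl:stop}
If $m(\D)\ge-\kappa$, the final solver halts within $\lceil20\ell\rceil$ steps and the algorithm returns a $1$-second-order stationary point.
\end{claim}

\begin{proof}
Case~1 is excluded because $K>\kappa$, so \eqref{eq:key} forces $r<1/2$. Note that $\norm{\B}\le\ell+\gamma$. If $\ell<1/2$, then $\norm{\g}\le\norm{\A}r<1/2$ and the final solver returns $0$ at once. Otherwise Lemma~\ref{lem:gd} applies with $\eta=1/(20\ell)$, and its gradient bound is below $1/2$ at $k=\lceil20\ell\rceil$.

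Either way the final solver returns a $\D'$ with $\norm{\D'}\le1/2$ and $\norm{\nabla m(\D')}\le1/2$. Also $\B\succeq-\frac14\I$ by Lemma~\ref{lem:np}. Thus \eqref{eq:t1} and \eqref{eq:t2} give
\[
\norm{\nabla f(\x+\D')}\le\tfrac34+\tfrac32\gamma\le1,
\qquad
\nabla^2f(\x+\D')\succeq-\big(\tfrac34+\gamma\big)\I\succeq-\I .\qedhere
\]
\end{proof}

\subsection{Proof of Claim 2}

\begin{claim}\label{cl:go}
If $m(\D)<-\kappa$, then $f(\x+\D)-f(\x)\le-\kappa/2$.
\end{claim}

\begin{proof}
Case~1 is immediate. In Case~2 we have $m(\D)<-\kappa\max\{1,\norm{\D}\}^3$. Indeed, for $r\ge1/2$ this is \eqref{eq:key}, and for $r<1/2$ it is the hypothesis, since then $\norm{\D}\le r+c\le1$. Now apply \eqref{eq:t0}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}

We prove slightly more. The subsolver need only meet Condition~\ref{cond} in accurate iterations, and even there it may fail with conditional probability $\delta'$.

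Let $N=\lfloor2F/\kappa\rfloor+1\le3F/\kappa$. By Lemma~\ref{lem:conc} and a union bound, outside an event of probability $2N\delta'\le\delta$, each of the first $N$ iterations that is executed is accurate and meets Condition~\ref{cond}. One of them must stop, since otherwise Claim~\ref{cl:go} would decrease $f$ by at least $N\kappa/2>F$. By Claim~\ref{cl:stop}, the output is a $1$-second-order stationary point.

Each iteration uses $n_1$ stochastic gradients and at most $\T(\epsilon)+1$ products with $\B$, the last of which evaluates $m(\D)$. The final solver uses at most $\lceil20\ell\rceil$ more products. Each product costs $n_2$ stochastic Hessian-vector products. Restoring the units gives \eqref{eq:count}. \qed

\section{Gradient Descent as a Cubic Subsolver}\label{app:sub}

We keep the units $\epsilon=\rho=1$. Under the hypotheses of Lemma~\ref{lem:sub}, the iteration is accurate, $\ell\ge1$, and $\norm{\B}\le2\ell$.

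\subsection{Cauchy Step in Algorithm \ref{alg:sub}}\label{app:cauchy}

Suppose that $\norm{\g}\ge\ell^2$. The step length satisfies $\beta R+R^2/2=\norm{\g}$ with $\beta\le2\ell$, which forces $R\ge\ell/3$. Hence
\[
m(\D)=-\tfrac12\norm{\g}R-\tfrac1{12}R^3\le-\tfrac16-\tfrac1{12}R^3\le-\tfrac1{12}\max\{1,R\}^3 .
\]
By \eqref{eq:t0}, $f$ decreases by at least $\frac1{12}-\frac1{200}$. So Case~1 holds with $K=1/20$.

\subsection{Gradient Descent Loop in Algorithm \ref{alg:sub}}

The textbook analysis of gradient descent for convex functions applies to $m$ up to an error proportional to $\sum_kb_k$. The recursion \eqref{eq:rec} shows that this sum is logarithmic.

\begin{lemma}\label{lem:rate}
In the setting of Lemma~\ref{lem:gd}, suppose that $\lambda_{\min}(\A)>0$. Then, for all $T\ge1$,
\[
m(\D_T)-m(\Ds)\le\frac{r^2}{\eta T}\Big(2+6\log\frac1{\eta\lambda_{\min}(\A)}\Big).
\]
\end{lemma}

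\begin{proof}
We may assume that $r>0$. Put $\bu_k=\D_k-\Ds$ and $s_k=\norm{\D_k}\le r$. From \eqref{eq:square}, $\A\succeq0$ and $\A\bu_k=\nabla m(\D_k)+b_k\D_k$, we get
\[
m(\D_k)-m(\Ds)=\tfrac12\bu_k^\top\A\bu_k+\tfrac1{12}(r-s_k)^2(r+2s_k)
\le\bu_k^\top\A\bu_k+r^2b_k
\le\bu_k^\top\nabla m(\D_k)+3r^2b_k .
\]
On the ball of radius $r$, which contains all the iterates, $\nabla m$ is $(\norm{\B}+r)$-Lipschitz. Hence $m(\D_{k+1})\le m(\D_k)-\frac\eta2\norm{\nabla m(\D_k)}^2$, and so
\[
m(\D_{k+1})-m(\Ds)\le\frac{\norm{\bu_k}^2-\norm{\bu_{k+1}}^2}{2\eta}+3r^2b_k .
\]
The values $m(\D_k)$ are nonincreasing, so summing over $k<T$ gives
\begin{equation}\label{eq:tele}
m(\D_T)-m(\Ds)\le\frac{r^2}{\eta T}\Big(\frac12+3\sum_{k<T}\eta b_k\Big).
\end{equation}

Since $\norm{q_T(\A)\Ds}\le\norm{\Ds}$, some eigenvalue $a$ of $\A$ has $q_T(a)\le1$, that is, $p_T(a)\ge0$. By \eqref{eq:rec2} and $w_k\ge\eta r/2>0$, a negative $p_k(a)$ would stay negative. So $p_k(a)\ge0$ for all $k\le T$, and \eqref{eq:rec} gives $q_{k+1}(a)\ge(1+\eta b_k)q_k(a)$. As $q_1(a)=\eta a$, we obtain
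\[
\eta a\prod_{k=1}^{T-1}(1+\eta b_k)\le q_T(a)\le1 .
\]
Now $\eta b_k\le1/2$, and $z\le2\log(1+z)$ on $[0,1/2]$. Therefore $\sum_{k<T}\eta b_k\le\frac12+2\log\frac1{\eta a}$. Substitute this in \eqref{eq:tele} and use $a\ge\lambda_{\min}(\A)$.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:sub} and Corollary \ref{cor}}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
By Section~\ref{app:cauchy} we may assume that $\norm{\g}<\ell^2$, and we verify Case~2. The loop is gradient descent on the model $\tilde m$ with linear term $\tilde\g=\g+\sigma\zeta$, where $\sigma=c^2/(4\ell)$. We mark the objects belonging to $\tilde m$ with a tilde. Stationarity gives $\tilde r^2/2\le2\ell^2+2\ell\tilde r$, so $\tilde r\le5\ell$. Thus $\eta=1/(20\ell)$ satisfies the hypothesis of Lemma~\ref{lem:gd} for $\tilde m$.

\emph{Length of the step.} Put $\bu=\tilde\D^\star-\Ds$. By Lemma~\ref{lem:np},
\[
-\sigma\zeta=\tilde\A\tilde\D^\star-\A\Ds=\tfrac12(\tilde\A+\A)\bu+\tfrac14(\tilde r-r)(\tilde\D^\star+\Ds).
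\]
Since $\tilde\A+\A\succeq0$, taking the inner product with $\bu$ gives $\frac14(\tilde r-r)^2(\tilde r+r)\le\sigma(\tilde r+r)$. Hence $|\tilde r-r|\le2\sqrt\sigma\le c$. By Lemma~\ref{lem:gd}(a), the output satisfies $\norm{\D}\le\tilde r\le r+c$.

\emph{Effect of the perturbation.} Fix a unit eigenvector $\bv$ for the least eigenvalue of $\B$, and put $\tau=\sigma\delta'^2/(\pi^2d)$. The event $|\bv^\top\tilde\g|<\tau$ confines $\bv^\top\zeta$ to an interval of length $2\tau/\sigma$. For $d=1$ it therefore has probability at most $\tau/\sigma\le\delta'$.

For $d\ge2$, the angle $\theta=\arccos(\bv^\top\zeta)$ has density proportional to $\sin^{d-2}\theta$, and this density is at most $\sqrt d$. Since $|\cos\theta-\cos\theta'|\ge2(\theta-\theta')^2/\pi^2$ on $[0,\pi]$, the event confines $\theta$ to an interval of length at most $\pi\sqrt{\tau/\sigma}$. Its probability is again at most $\delta'$. Outside this event,
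\[
\tau\le|\bv^\top\tilde\g|=\lambda_{\min}(\tilde\A)\,|\bv^\top\tilde\D^\star|\le5\ell\,\lambda_{\min}(\tilde\A).
\]

\emph{Value of the step.} Put $\Gamma=2+6\log(100\ell^2/\tau)$ and $\T(\epsilon)=\lceil192\Gamma/(c\eta)\rceil=\tO(\ell)$. If $r\ge1/2$, then $\tilde r\le2r$, so $\tilde r^2\le8r^3$ and $\norm{\D-\Ds}\le3r\le12r^3$. Lemma~\ref{lem:rate} now gives
\[
m(\D)-m(\Ds)\le\tilde m(\D)-\tilde m(\tilde\D^\star)+\sigma\norm{\D-\Ds}
\le\Big(\frac{8\Gamma}{\eta\T(\epsilon)}+3c^2\Big)r^3\le\frac{c}{12}\,r^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Lemma~\ref{lem:sub} with $\delta'=4c\delta/F$, the failure probability allowed in Section~\ref{app:thm}. The bounds on $\epsilon$ make the variance terms dominate in $n_1$ and $n_2$. Substituting $\T(\epsilon)=\tO(\ell/\sqrt{\rho\epsilon})$ in \eqref{eq:count} and using $F\ge1$ gives the result.
\end{proof}

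\end{document}
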